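\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\phi}{\varphi}
\newcommand{\C}{\mathcal C}
\newcommand{\M}{\widehat K}
\newcommand{\N}{\widehat D}
\newcommand{\LD}{\mathcal L_D^{\mathsf{gloc}}}
\newcommand{\LK}{\mathcal L_K^{\mathsf{gloc}}}
\newcommand{\LKloc}{\mathcal L_K^{\mathsf{loc}}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\md}{\operatorname{md}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\step}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{On Inverting the Translation from Three- to Two-valued Semantics\\ for Impure Simplicial Complexes}
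\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Impure simplicial complexes model distributed systems in which agents may crash. Epistemic formulas can be interpreted on their facets with two truth values, or with a third value for undefined. Van Ditmarsch, Kuznets, and Randrianomentsoa embedded the three-valued semantics into the two-valued one. We show that this embedding has an inverse in the language with atoms for agents being alive: every formula has a computable counterpart that is defined in exactly the same facets and whose three-valued meaning there is the two-valued meaning of the original. This determines the image of the embedding. We also determine the cost of both directions for every fixed set of at least three agents. From three values to two, quadratic length is necessary and sufficient in the worst case. From two values to three, the worst-case length is a tower of exponentials whose height is the modal depth up to an additive constant. This lower bound holds even if equal subformulas are shared and the translation has to be correct only in facets where all agents are alive.
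\end{abstract}

\section{Introduction}

In the simplicial approach to epistemic logic, a vertex is a local state of an agent and a facet is a global state of the system. If a facet has no vertex for some agent, that agent is dead there, and the complex is impure. A statement about the local state or the knowledge of a dead agent can be given a default truth value, or it can be left undefined. These choices yield a two-valued and a three-valued semantics for one and the same language. The main theorem of van Ditmarsch, Kuznets, and Randrianomentsoa~\cite[Theorem~18]{DKR} translates the latter into the former. It does not say which two-valued properties arise in this way, or how to get back.

\emph{We construct an inverse to this translation for the language with atoms for being alive. For three or more agents, we show that the original translation has optimal order of growth, whereas every inverse is non-elementary.}

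\paragraph{Survey of the literature}
Epistemic logic on pure complexes was developed in~\cite{GLR21}. For impure complexes, a two-valued semantics was given in~\cite{GLR22} and a three-valued one in~\cite{DK}. The latter was axiomatized in~\cite{RDK}; see also the dissertation~\cite{Rand}. We use the versions of both semantics from~\cite{DKR}, where valuations are attached to vertices and where \emph{global atoms} state that an agent is alive. A term-modal alternative was proposed in~\cite{Yang}.

The closest work after~\cite{DKR} is that of B\'ilkov\'a, van Ditmarsch, Kuznets, and Randrianomentsoa~\cite{BDKR}. They prove a Hennessy--Milner theorem for the three-valued semantics with individual knowledge and global atoms. It follows that, in this language, the two semantics distinguish the same pointed models, provided every vertex lies in finitely many facets. Their proof turns a formula that is undefined in a \emph{given} pointed model into one that is true there. They also show that undefinedness cannot in general be expressed by a single formula~\cite[Prop.~4.3]{BDKR}. Our inverse translation builds on their idea of probing definability with global atoms, but does not depend on a model. We are not aware of an earlier inverse translation, or of earlier lower bounds in either direction.

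Lower bounds on the length of modal formulas are often proved by formula size games~\cite{AI,FHIK,HV}. In particular, Hella and Vilander~\cite{HV} use iterated power sets to separate first-order from modal logic non-elementarily. Our construction also iterates a power set, but the obstacle it exploits is undefinedness. It adapts two further known devices: bisimulations that come in indexed families, as in~\cite{DHZ}, and zigzag paths, familiar from the theory of graph homomorphisms~\cite{HN}.

\paragraph{Informal examples}
Let an edge~$X$ for agents $a,b$ and a triangle~$Y$ for agents $a,b,c$ share their $a$-vertex, and let $p_c$ be true in~$Y$. With two values, $\M_a\neg p_c$ is true in~$Y$, because $p_c$ is false by default in~$X$. With three values it is false, because $X$ is disregarded. The two-valued meaning is recovered by the three-valued formula $\M_a\neg c\lor\M_a\neg p_c$, where the global atom~$c$ says that $c$~is alive. The shorter $\M_a(\neg c\lor\neg p_c)$ does not work, since a disjunction is undefined as soon as one disjunct is. Thus the case distinction has to be moved out of the modality. Under nested modalities, each new case is a set of old cases, which costs one exponential per modality. We will see that this cost cannot be avoided.

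\paragraph{Our results}
All results concern evaluation in facets and a fixed finite set of agents.
\begin{enumerate}
\item Every formula~$\psi$ has a computable translation~$\psi^\flat$, which uses global atoms, is defined exactly where $\psi$~is, and there takes the two-valued truth value of~$\psi$ (Theorem~\ref{thm:inverse}). Consequently, up to equivalence, the image of the translation of~\cite{DKR} consists of the formulas that entail their own definability (Corollary~\ref{cor:image}).
\item For $\psi$ of length~$n$ and modal depth~$d$, the length of~$\psi^\flat$ is at most $(d+1)$-fold exponential in~$n$. For at least three agents, there are formulas of length~$O(n)$ and depth $n+O(1)$ for which the number of distinct subformulas of any three-valued counterpart is at least a tower of $n$~twos. This is so even if the counterpart must be correct only where all agents are alive (Theorem~\ref{thm:tower}).
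\item For at least three agents, there are three-valued formulas of length $2n+1$ whose two-valued counterparts need $n(n+1)/2$ modalities. The translation of~\cite{DKR}, written with global atoms, uses exactly that many (Theorem~\ref{thm:quadratic}).
\end{enumerate}

\paragraph{Overview}
Section~\ref{sec:semantics} recalls the two semantics and the known translation. Section~\ref{sec:inverse} constructs the inverse. Sections~\ref{sec:tower} and~\ref{sec:quadratic} prove the two lower bounds. Section~\ref{sec:discussion} discusses the results.

\section{Two- and three-valued epistemic semantics for impure complexes}
\label{sec:semantics}

Fix a finite set~$A$ of agents with $|A|\ge2$, and disjoint non-empty countable sets~$P_a$ of local atoms for $a\in A$. Constants in $O$-notation may depend on~$A$. The languages and semantics below are those of~\cite{DKR}.

\begin{definition}[Languages]
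The language $\LD$ is given by
\[
\phi::=a\mid p_a\mid\neg\phi\mid(\phi\land\phi)\mid\N_B\phi
\qquad(a\in A,\ p_a\in P_a,\ B\subseteq A).
\]
We write $\M_a$ for $\N_{\{a\}}$. The fragment~$\LK$ has only the modalities~$\M_a$, and $\LKloc$ is the part of~$\LK$ without global atoms~$a$.
\end{definition}

Formulas are from~$\LD$ unless stated otherwise. The other connectives are the usual abbreviations. We put $\top:=\neg(a\land\neg a)$ for a fixed agent~$a$, and $\bot:=\neg\top$. By $\bigwedge B$ we mean the conjunction of the global atoms in~$B$, or~$\top$ if $B=\varnothing$. The \emph{length}~$|\phi|$ is the number of nodes of the syntax tree, $\md(\phi)$~is the modal depth, and $\mu(\phi)$~is the number of occurrences of modalities. Let $\exp_0(x):=x$, $\exp_{k+1}(x):=2^{\exp_k(x)}$, and $\tow(k):=\exp_k(1)$.

\begin{definition}[Simplicial model]
A \emph{simplicial model} is a triple $\C=(C,\chi,\ell)$. Here $C$~is a non-empty family of non-empty finite sets of vertices, closed under non-empty subsets. The map~$\chi$ colors vertices with agents and is injective on each member of~$C$. The \emph{valuation}~$\ell$ assigns to each vertex~$v$ a set $\ell(v)\subseteq P_{\chi(v)}$, and $\ell(X):=\bigcup_{v\in X}\ell(v)$. The maximal members of~$C$ are its \emph{facets}. Facets $X$ and~$Y$ are \emph{$B$-adjacent} if $B\subseteq\chi(X\cap Y)$. We call a facet~$X$ \emph{full} if $\chi(X)=A$. A \emph{pointed model} is a pair $(\C,X)$ with $X$~a facet.
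\end{definition}

\begin{definition}[Definability and satisfaction relations]
Definability~$\bowtie$ and three-valued satisfaction~$\Vvdash$ are given by:
\[
\begin{array}{l|l|l}
\theta&\C,X\bowtie\theta\text{ iff}&\C,X\Vvdash\theta\text{ iff}\\ \hline
a&\text{always}&a\in\chi(X)\\
p_a&a\in\chi(X)&p_a\in\ell(X)\\
\neg\phi&\C,X\bowtie\phi&\C,X\bowtie\phi\text{ and not }\C,X\Vvdash\phi\\
\phi\land\psi&\C,X\bowtie\phi\text{ and }\C,X\bowtie\psi&\C,X\Vvdash\phi\text{ and }\C,X\Vvdash\psi\\
\N_B\phi&\C,Y\bowtie\phi\text{ for some }Y&\C,Y\Vvdash\phi\text{ for some }Y
\end{array}
\]
where $Y$ ranges over the facets $B$-adjacent to~$X$. Two-valued satisfaction~$\Vdash$ has the same clauses as~$\Vvdash$, except that $\C,X\Vdash\neg\phi$ iff $\C,X\nVdash\phi$. We write $\Vdash\phi$ if $\C,X\Vdash\phi$ for all pointed models.
\end{definition}

By induction, $\C,X\Vvdash\phi$ implies $\C,X\bowtie\phi$. The \emph{value} of~$\phi$ in~$X$ is \emph{true} if $\C,X\Vvdash\phi$, \emph{false} if $\C,X\Vvdash\neg\phi$, and \emph{undefined} otherwise. The \emph{domain} $\dom\phi$ is the class of pointed models in which $\phi$ is defined. Definability does not depend on the valuation. Every formula is defined in a full facet, as such a facet is $B$-adjacent to itself for all~$B$.

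\begin{definition}[Translations from three to two values~\cite{DKR}]
\label{def:sharp}
\[
\begin{array}{lcl@{\qquad\qquad}lcl}
a^{\bowtie}&:=&\top&a^\sharp&:=&a\\
p_a^{\bowtie}&:=&a&p_a^\sharp&:=&p_a\\
(\neg\phi)^{\bowtie}&:=&\phi^{\bowtie}&(\neg\phi)^\sharp&:=&\phi^{\bowtie}\land\neg\phi^\sharp\\
(\phi\land\psi)^{\bowtie}&:=&\phi^{\bowtie}\land\psi^{\bowtie}&(\phi\land\psi)^\sharp&:=&\phi^\sharp\land\psi^\sharp\\
(\N_B\phi)^{\bowtie}&:=&\N_B\phi^{\bowtie}&(\N_B\phi)^\sharp&:=&\N_B\phi^\sharp
\end{array}
\]
\end{definition}

In~\cite{DKR}, global atoms are further removed from the output by means of the two-valued equivalences $\top\leftrightarrow(p_a\lor\neg p_a)$ and $a\leftrightarrow\M_a(p_a\lor\neg p_a)$. We keep them, for the sake of Lemma~\ref{lem:dom}.

\begin{theorem}[{\cite[Theorem~18]{DKR}}]
\label{thm:DKR}
For every formula~$\phi$ and pointed model $(\C,X)$,
\[
\C,X\bowtie\phi\iff\C,X\Vdash\phi^{\bowtie}
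\qquad\text{and}\qquad
\C,X\Vvdash\phi\iff\C,X\Vdash\phi^\sharp.
\]
\end{theorem}

\begin{lemma}
\label{lem:dom}
$\dom\phi^\sharp=\dom\phi$ and $|\phi^\sharp|=O(|\phi|^2)$.
\end{lemma}
\begin{proof}
We have $\dom\phi\subseteq\dom\phi^{\bowtie}$ by induction, because $\top$ and~$a$ are defined everywhere and the clauses for~$\bowtie$ are monotone. The first claim follows by a second induction, which uses this inclusion for negation. For the length, note that $|\phi^{\bowtie}|=O(|\phi|)$, so each node of~$\phi$ contributes $O(|\phi|)$ nodes to~$\phi^\sharp$.
\end{proof}

\section{Translating two-valued into three-valued semantics}
\label{sec:inverse}

We determine the two-valued truth of a formula by asking three-valued questions one after another. A question is asked only when the earlier answers guarantee that it is defined.

\begin{definition}[Query tree]
A \emph{query tree} is a finite binary tree in which every inner node is labeled with a formula, its \emph{query}, and has a yes-child and a no-child. Every leaf is \emph{accepting} or \emph{rejecting}. We assign a formula~$\pi_\nu$ to each node~$\nu$. The root gets~$\top$. If $\nu$ has query~$\theta$, its yes-child gets $\pi_\nu\land\theta$ and its no-child gets $\pi_\nu\land\neg\theta$. A pointed model $(\C,X)$ \emph{reaches}~$\nu$ if $\C,X\Vvdash\pi_\nu$. The tree is \emph{safe} if the query of each inner node is defined in all pointed models that reach this node.
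\end{definition}

In a safe tree, the nodes reached by a pointed model form a single branch from the root to a leaf. The model is \emph{accepted} if this leaf is accepting. Fix a constant $\kappa\ge5$ that bounds the lengths of all formulas~$\bigwedge B$. The \emph{size} $s(\Gamma)$ of a query tree~$\Gamma$ is the maximum of~$\kappa$, the number of its nodes, and the lengths of its queries.

\begin{lemma}
\label{lem:tree}
For every formula~$\psi$ one can compute a safe query tree~$\Gamma_\psi$ such that:
\begin{enumerate}
\item $(\C,X)$ is accepted iff $\C,X\Vdash\psi$;
\item every query is defined throughout $\dom\psi$, has modal depth at most $\md(\psi)$, and belongs to~$\LK$ if $\psi$~does;
\item $s(\Gamma_\psi)\le\exp_{d+1}(\kappa|\psi|)$ for all $d\ge\md(\psi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We construct the trees by induction on the formula. The claims about depth and language are immediate in each case, and we postpone item~3 to the end.

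\emph{Case $a$.} Ask~$a$, and accept iff the answer is yes.

\emph{Case $p_a$.} Ask~$a$, and reject if the answer is no. Otherwise $p_a$ is defined. Ask it, and accept iff the answer is yes.

\emph{Case $\neg\psi$.} Exchange the accepting and rejecting leaves of~$\Gamma_\psi$.

\emph{Case $\psi\land\psi'$.} Replace every accepting leaf of~$\Gamma_\psi$ with a copy of~$\Gamma_{\psi'}$. Safety and item~1 are inherited. So is item~2, because $\dom(\psi\land\psi')=\dom\psi\cap\dom\psi'$.

\emph{Case $\N_B\psi$.} Take the tree of the following procedure. Ask~$\bigwedge B$, and reject if the answer is no. Otherwise mark the root of~$\Gamma_\psi$ and process the other nodes~$\nu$ of~$\Gamma_\psi$ in a fixed order, parents before children. If the parent of~$\nu$ is unmarked, leave $\nu$ unmarked. If it is marked, ask $\N_B\pi_\nu$, and mark~$\nu$ iff the answer is yes. At the end, accept iff some accepting leaf of~$\Gamma_\psi$ is marked.

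Run this procedure on $(\C,X)$. If $B\not\subseteq\chi(X)$, it correctly rejects. Otherwise we claim that every query asked is defined in~$X$, and that a processed node is marked iff it is reached by some facet $B$-adjacent to~$X$. The root is reached by~$X$ itself. If the parent of~$\nu$ is unmarked, no $B$-adjacent facet reaches the parent, and so none reaches~$\nu$. If the parent~$\nu'$ is marked, some $B$-adjacent facet~$Y$ reaches it. Then $\pi_{\nu'}$ is defined in~$Y$, and by safety so is the query of~$\nu'$. Hence $\pi_\nu$ is defined in~$Y$, and $\N_B\pi_\nu$ is defined in~$X$. It is true there iff some $B$-adjacent facet reaches~$\nu$. This proves the claim, and with it safety and item~1.

For item~2, let $\N_B\psi$ be defined in~$X$. Then $\psi$ is defined in some $B$-adjacent facet~$Y$. By the induction hypothesis, all queries of~$\Gamma_\psi$ are defined in~$Y$, and hence so are all~$\pi_\nu$. Therefore all $\N_B\pi_\nu$ are defined in~$X$.

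It remains to prove item~3. The trees for atoms have size~$\kappa$, and negation does not change the size. For conjunction the size is at most the product of the two sizes, and
\begin{equation}
\label{eq:exp}
\exp_{d+1}(x)\cdot\exp_{d+1}(y)\le\exp_{d+1}(x+y)\qquad\text{for }x,y\ge1.
\end{equation}
For $\N_B\psi$, let $s=s(\Gamma_\psi)$. The procedure asks at most $s$~queries in any run, each of length at most $6+(s-1)(s+2)\le2^{s+1}$. So the new size is at most~$2^{s+1}$. If $d\ge\md(\psi)+1$, then $s+1\le\exp_d(\kappa|\psi|)+1\le\exp_d(\kappa(|\psi|+1))$, as required.
\end{proof}

\begin{definition}[Translation from two to three values]
Let $\pi_1,\dots,\pi_k$ be the formulas assigned to the accepting leaves of~$\Gamma_\psi$. With the empty disjunction read as~$\bot$, put
\[
\psi^\flat:=(\psi\lor\neg\psi)\land(\pi_1\lor\dots\lor\pi_k).
\]
\end{definition}

We can now prove the converse of Theorem~\ref{thm:DKR}.

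\begin{theorem}
\label{thm:inverse}
For every $\psi\in\LD$ and every pointed model $(\C,X)$,
\begin{align}
\C,X\bowtie\psi^\flat&\iff\C,X\bowtie\psi;\label{eq:flatdef}\\
\C,X\Vvdash\psi^\flat&\iff\C,X\bowtie\psi\text{ and }\C,X\Vdash\psi;\label{eq:flatsat}\\
\C,X\Vdash\psi&\iff\C,X\Vvdash\pi_i\text{ for some }i\le k.\label{eq:cases}
\end{align}
The formula $\psi^\flat$ is computable from~$\psi$, has the same modal depth~$d$, belongs to~$\LK$ if $\psi$~does, and has length at most $\exp_{d+1}(O(|\psi|))$.
\end{theorem}
\begin{proof}
Statement~\eqref{eq:cases} is item~1 of Lemma~\ref{lem:tree}. By item~2, all~$\pi_i$ are defined throughout $\dom\psi$. Since the first conjunct of~$\psi^\flat$ has domain $\dom\psi$, we obtain~\eqref{eq:flatdef}. On this domain, the first conjunct is true, and the second is true iff some~$\pi_i$ is. Hence \eqref{eq:flatsat} follows from~\eqref{eq:cases}. The claims about depth and language follow from item~2. Finally, $|\psi^\flat|=O(|\psi|+s(\Gamma_\psi)^3)$, so item~3 and~\eqref{eq:exp} give the bound on the length.
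\end{proof}

\begin{corollary}
\label{cor:image}
The following hold in $\LD$, and also in $\LK$.
\begin{enumerate}
\item The formulas $(\phi^\sharp)^\flat$ and~$\phi$ have the same value in every pointed model.
\item $\Vdash(\psi^\flat)^\sharp\leftrightarrow(\psi^{\bowtie}\land\psi)$.
\item A formula is two-valued equivalent to some~$\phi^\sharp$ iff it is two-valued equivalent to some~$\psi$ with $\Vdash\psi\to\psi^{\bowtie}$.
\item On full facets of arbitrary models, the two semantics express the same properties.
\end{enumerate}
\end{corollary}
\begin{proof}
Items 1 and~2 follow by combining Theorems~\ref{thm:DKR} and~\ref{thm:inverse} with Lemma~\ref{lem:dom}. For item~3, the formula $\psi=\phi^\sharp$ satisfies $\Vdash\psi\to\psi^{\bowtie}$: wherever it holds, $\phi$~is true, so $\phi$ is defined, and so is~$\phi^\sharp$. Conversely, if $\Vdash\psi\to\psi^{\bowtie}$, then $\psi$ is equivalent to $(\psi^\flat)^\sharp$ by item~2. Item~4 follows from Theorem~\ref{thm:DKR} and~\eqref{eq:flatsat}, because all formulas are defined in full facets.
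\end{proof}

Item~4 should be compared with the fact that the two semantics coincide on pure models~\cite[Corollary~20]{DKR}. There, every facet has to be full. Here, only the point of evaluation does.

\begin{example}
The definability condition in~\eqref{eq:flatsat} cannot be dropped. Take a model with three isolated vertices: an $a$-vertex~$v$ where $p_a$ is false, an $a$-vertex~$v'$ where it is true, and a $b$-vertex~$w$. With two values, $\neg p_a$ holds in $\{v\}$ and~$\{w\}$ but not in~$\{v'\}$. A formula defined in both $\{v\}$ and~$\{w\}$ must be a boolean combination of global atoms and formulas $\N_\varnothing\theta$. It therefore has the same value in $\{v\}$ and~$\{v'\}$.
\end{example}

\section{The cost of translating from two to three values}
\label{sec:tower}

In this section and the next, $|A|\ge3$. Fix distinct agents $a_0,a_1,a_2$ and put $a_h:=a_{h\bmod3}$ for $h\in\mathbb Z$.

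\begin{definition}[Layered graph]
A \emph{layered graph} is a graph without isolated vertices in which every vertex has an integer \emph{level} and every edge joins consecutive levels. We color the vertices of level~$h$ with~$a_h$ and view the graph as a complex whose facets are the edges. A \emph{rooted graph} is a finite layered graph with only one vertex, its \emph{root}, on its lowest level. To \emph{cap} a rooted graph is to add a full facet consisting of the root and $|A|-1$ new vertices with empty valuation, together with its non-empty subsets.
\end{definition}

In either semantics, the formulas $p_a$ and $\M_a\theta$, and boolean combinations of such formulas for the same~$a$, evaluate identically in all facets containing a given $a$-vertex. We therefore also evaluate them at that vertex. The other modalities are simple in our models. A formula $\N_\varnothing\theta$ evaluates identically in all facets of a model. If $|B|\ge2$ and the facet~$E$ is an edge, then $E$ is the only facet $B$-adjacent to~$E$ when $B=\chi(E)$, and there is no such facet otherwise.

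For $k=h\pm1$, let $c$ be the member of $\{a_0,a_1,a_2\}$ other than $a_h$ and~$a_k$, and put
\[
\step hk\theta:=\M_{a_h}(\neg c\land\theta).
\]
The \emph{walk formulas of level~$h$} are the boolean combinations of atoms from~$P_{a_h}$ and formulas $\step hk\theta$, where $\theta$ is a walk formula of level~$k$. When we say that a walk formula \emph{holds} or \emph{fails}, we refer to the two-valued semantics. Thus $\step hk\theta$ holds at a vertex of level~$h$ iff $\theta$ holds at one of its neighbors of level~$k$. Capping does not change this, since $\neg c$ fails in a full facet.

\paragraph{Guided bisimulations}
Roughly, a formula that is defined in a graph~$S$ can follow only those sequences of levels that are available in~$S$. So to hide the difference between two valuations from such a formula, it is enough to match these steps.

\begin{definition}[Guided bisimulation]
Let $S$ and~$T$ be rooted graphs with roots on the same level, and let $\ell,\ell'$ be valuations on~$T$. An \emph{$S$-guided bisimulation} between $\ell$ and~$\ell'$ is a set $Z\subseteq S\times T\times T$ of triples of vertices of equal level. It must contain the triple of roots, and every $(s,x,x')\in Z$ must satisfy:
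\begin{description}
\item[Atoms] $\ell(x)=\ell'(x')$, and $x$ and~$x'$ have neighbors on the same levels.
\item[Forth] For every neighbor~$t$ of~$s$ and every neighbor~$y$ of~$x$ on the level of~$t$, there is a neighbor~$y'$ of~$x'$ with $(t,y,y')\in Z$.
\item[Back] For every neighbor~$t$ of~$s$ and every neighbor~$y'$ of~$x'$ on the level of~$t$, there is a neighbor~$y$ of~$x$ with $(t,y,y')\in Z$.
\end{description}
We write $\ell\approx_S\ell'$ if such a~$Z$ exists.
\end{definition}

The relation $\approx_S$ is symmetric. It is also reflexive, as witnessed by the set of all triples $(s,x,x)$ of equal level.

\begin{definition}[Hard family]
A \emph{hard family} on level~$h$ consists of rooted graphs $(T_i)_{i\in I}$ with roots on level~$h$, valuations $\ell_i$ and~$\ell_{ij}$ on~$T_i$ for $j\in I\setminus\{i\}$, and a walk formula~$\tau$ of level~$h$, its \emph{test}, that mentions no level below~$h$. The set~$I$ is finite, and $|I|\ge2$ is the \emph{size} of the family. For all $i\ne j$ we require:
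\begin{enumerate}
\item $\tau$ holds at the root of~$T_i$ under~$\ell_i$ and fails there under~$\ell_{ij}$;
\item $\ell_i\approx_{T_j}\ell_{ij}$.
\end{enumerate}
\end{definition}

We first construct one hard family. We then show that one more modality in the test increases the size exponentially, and finally that the size bounds the number of subformulas from below.

\begin{lemma}
\label{lem:base}
There is a hard family of size~$4$ on level~$0$.
\end{lemma}
\begin{proof}
Let $I=\{1,2,3,4\}$. For $i\in I$, let $W_i$ be the path whose sequence of levels is obtained from $0,1,\dots,17$ by replacing $4k$, for each $k\in I\setminus\{i\}$, with the zigzag
\[
4k,\quad4k-1,\quad4k-2,\quad4k-1,\quad4k.
\]
Put $q:=4i$. The path $W_i$ visits each of the levels $q-3,\dots,q+1$ exactly once. The graph~$T_i$ consists of the following parts, where $k$ ranges over~$\mathbb Z_4$:
\begin{itemize}
\item the initial segment of~$W_i$ up to its vertex of level $q-2$, which we call~$x_0$;
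\item a second vertex~$x_1$ of level $q-2$, with a new pendant neighbor of level $q-3$;
\item vertices $y_k$ of level $q-1$ and $z_k$ of level~$q$, where $y_k$ is joined to $x_{k\bmod2}$, $z_k$, and~$z_{k+1}$;
\item for each~$k$, a copy of the part of~$W_i$ after its vertex of level~$q$, whose first vertex is joined to~$z_k$. We call it the \emph{$k$th tail}.
\end{itemize}
The last vertex of each tail is its only vertex of level~$17$. Fix $p\in P_{a_{17}}$. The valuation~$\ell_i$ makes $p$ true at the ends of tails $0$ and~$1$, and the valuation~$\ell_i'$ makes $p$ true at the ends of tails $1$ and~$2$. They make nothing else true. Put $\ell_{ij}:=\ell_i'$ for all $j\ne i$. There is a map $f_i\colon T_i\to W_i$ that preserves levels and edges: send the initial segment and the tails to their originals, and every other vertex to the unique vertex of~$W_i$ on its level.

\emph{Indistinguishability.} Let $j\ne i$. The path~$W_j$ has consecutive vertices $s_0,s_1,s_2,s_3,s_4$ of levels $q-2,\,q-1,\,q,\,q-1,\,q-2$. All vertices before~$s_0$ have levels below $q-2$, and all vertices after~$s_4$ have levels above $q-2$. Adding~$1$ to all indices, modulo~$2$ for $x_0,x_1$ and modulo~$4$ otherwise, gives an automorphism~$\rho$ of the part of~$T_i$ on levels $\ge q-2$. It satisfies $\ell_i'(\rho v)=\ell_i(v)$. Let $Z$ consist of the following triples of equal level:
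\[
\begin{array}{ll}
(s,v,v)&\text{for $s$ up to and including $s_0$};\\
(s_1,y_k,y_l)&\text{for $k,l$ of equal parity};\\
(s_2,z_k,z_l)&\text{for all $k,l$};\\
(s_3,y_k,y_l)&\text{for $k,l$ of opposite parity};\\
(s,v,\rho v)&\text{for $s$ from $s_4$ onwards}.
\end{array}
\]
Level~$17$ occurs only in the last line, so related vertices have equal valuations. They also have neighbors on the same levels. For $x_0$ and~$x_1$ this is ensured by the pendant vertex.

We check Forth and Back along each edge of~$W_j$, in both directions. For edges before~$s_0$ use the identity, and for edges after~$s_4$ use~$\rho$. For $s_0s_1$ and $s_3s_4$, note that $x_{k\bmod2}$ is the only lower neighbor of~$y_k$, and that the upper neighbors of~$x_e$ are the~$y_k$ with $k$ of parity~$e$. A step from $s_1$ or~$s_3$ to~$s_2$ can be matched by any upper neighbor. A step from~$s_2$ to $s_1$ or~$s_3$ can be matched because each~$z_k$ has a lower neighbor of each parity, namely $y_{k-1}$ and~$y_k$. Thus $Z$ is a $W_j$-guided bisimulation between $\ell_i$ and~$\ell_i'$. Consequently, $\{(s,v,v')\mid(f_j(s),v,v')\in Z\}$ is a $T_j$-guided one.

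\emph{The test.} Let $h_0,\dots,h_{29}$ be the sequence of levels of~$W_i$. Obtain $\xi_i$ from
\[
\step{h_0}{h_1}\step{h_1}{h_2}\cdots\step{h_{28}}{h_{29}}p
\]
by replacing the one step $\step{q-1}q\theta$ with $\step{q-1}q\theta\land\neg\step{q-1}q\neg\theta$. In~$T_i$, the steps up to level $q-2$ lead from the root to~$x_0$ and only to~$x_0$, since any walk to~$x_1$ visits level $q-1$. The formula~$\theta$ holds at~$z_k$ iff $p$ is true at the end of the $k$th tail. Hence $\xi_i$ holds at the root of~$T_i$ iff $p$ is true at the ends of both tails $0$ and~$1$, or of both tails $2$ and~$3$. So it holds under~$\ell_i$ and fails under~$\ell_i'$.

If $\xi_i$ held at the root of~$T_j$ for $j\ne i$ under some valuation, then $T_j$, and hence~$W_j$, would contain a walk with levels $q-3,q-2,q-1,q,q+1$. In~$W_j$ its second, third, and fourth vertices would have to be $s_0,s_1,s_2$. But $s_2$ has no neighbor of level $q+1$. Therefore $\xi_1\lor\xi_2\lor\xi_3\lor\xi_4$ is a test.
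\end{proof}

\paragraph{Amplification}
Consider any hard family on level~$h$ with index set~$I$ and test~$\tau$. For each~$i$, let $\ell_{ii}$ be one of the valuations~$\ell_{ij}$ with $j\ne i$. For non-empty $J\subseteq I$, form a rooted graph~$T_J$ as follows. Take disjoint copies~$U_{ij}$ of~$T_i$ for all $(i,j)\in J\times I$, and join their roots to a new root on level $h-1$. The valuation~$\ell_J$ is $\ell_{ij}$ on each~$U_{ij}$ and is empty at the new root. For $i\in J$, the valuation~$\ell_J^{\,i}$ differs from~$\ell_J$ only on~$U_{ii}$, where it is~$\ell_i$. Finally, put $\tau^+:=\neg\step{h-1}h\tau$.

\begin{lemma}
\label{lem:step}
Let $J,J'\subseteq I$ be non-empty and $i\in J$.
\begin{enumerate}
\item $\tau^+$ holds at the root of~$T_J$ under~$\ell_J$ and fails there under~$\ell_J^{\,i}$.
\item If $i\notin J'$, then $\ell_J\approx_{T_{J'}}\ell_J^{\,i}$.
\item If $|I|=m$, there is a hard family of size $\binom m{\lfloor m/2\rfloor}$ on level $h-1$ with test~$\tau^+$.
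\end{enumerate}
\end{lemma}
\begin{proof}
1. Since $\tau$ mentions no level below~$h$, its truth at the root of a copy is determined within that copy. Under~$\ell_J$ it fails at all these roots. Under~$\ell_J^{\,i}$ it holds at the root of~$U_{ii}$.

2. Let $Z$ contain the triple of new roots. For every copy~$S$ in~$T_{J'}$ and all copies $U,U'$ in~$T_J$ with the same first index, add an $S$-guided bisimulation between $\ell_J$ on~$U$ and $\ell_J^{\,i}$ on~$U'$, if there is one, viewed as a subset of $S\times U\times U'$. The only old vertices that gain a neighbor are the old roots. They occur only in triples of three old roots, and the step to the new roots is matched by the triple of new roots.

It remains to check Forth and Back at the new roots. Let the step in~$T_{J'}$ lead to a copy~$S$ of~$T_j$. Then $j\ne i$. Every copy other than~$U_{ii}$ is matched with itself, by reflexivity. For Forth, $U_{ii}$ carries some~$\ell_{ik}$ with $k\ne i$ and is matched with~$U_{ik}$, again by reflexivity. For Back, $U_{ii}$ carries~$\ell_i$ and is matched with~$U_{ij}$, because $\ell_{ij}\approx_{T_j}\ell_i$.

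3. Take the graphs~$T_J$ with $|J|=\lfloor m/2\rfloor$. For distinct such $J,J'$ choose $i\in J\setminus J'$ and put $\ell_{JJ'}:=\ell_J^{\,i}$.
\end{proof}

\begin{lemma}
\label{lem:count}
For every hard family of size~$m$ with test~$\tau$, there is a finite model with full facets $X$ and $(X^i)_{i\in I}$ such that:
\begin{enumerate}
\item in the two-valued semantics, $\tau^+$ holds in~$X$ and fails in every~$X^i$;
\item for every subformula-closed set $\Phi\subseteq\LD$ with $|\Phi|<m$, there is an $i\in I$ such that, in the three-valued semantics, each formula of~$\Phi$ has the same value in $X$ and~$X^i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G$ be $T_I$ with the valuation~$\ell_I$, and let $G^i$ be a copy of~$T_I$ with the valuation~$\ell_I^{\,i}$. Cap these $m+1$ graphs with full facets $X$ and~$X^i$ respectively, and take their disjoint union. All formulas are evaluated in this one model. Item~1 follows from Lemma~\ref{lem:step}.

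For item~2, let $r$ be the root of~$G$. For each $\theta\in\Phi$ that is defined in some edge of~$G$ at~$r$, choose one such edge. It leads to a copy of some~$T_j$. As $|\Phi|<m$, some index~$i$ does not arise in this way. Let $S$ be the subgraph of~$G$ formed by~$r$ and the copies of all~$T_j$ with $j\ne i$. Then $S$ is $T_{I\setminus\{i\}}$ and contains all chosen edges. By Lemma~\ref{lem:step}, there is an $S$-guided bisimulation $Z\subseteq S\times G\times G^i$.

Call a triple $(E,Y,Y')$ of facets \emph{matched} if it is $(X,X,X^i)$, or if the following hold: $E,Y,Y'$ are edges of $S,G,G^i$ respectively, $\chi(Y)=\chi(Y')$, and for every $a\in\chi(E)\cap\chi(Y)$ the $a$-vertices of $E,Y,Y'$ form a triple in~$Z$. We prove by induction on $\phi\in\Phi$:
\begin{quote}
if $(E,Y,Y')$ is matched and $\phi$ is defined in~$E$, then $\phi$ has the same value in $Y$ and~$Y'$.
\end{quote}
Since all formulas are defined in~$X$, this gives item~2.

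\emph{Case $a$.} This holds because $\chi(Y)=\chi(Y')$.

\emph{Case $p_a$.} For $(X,X,X^i)$ the atom is false in both facets. For edges, we have $a\in\chi(E)$. If $a\notin\chi(Y)$, the atom is undefined in both $Y$ and~$Y'$. Otherwise Atoms applies.

\emph{Cases $\neg\theta$ and $\theta\land\theta'$.} The immediate subformulas are defined in~$E$, and their values determine the value of~$\phi$.

\emph{Case $\N_\varnothing\theta$.} The value is the same throughout the model.

\emph{Case $\N_B\theta$ with $|B|\ge2$.} Distinct facets of the model share at most one vertex. Hence $\theta$ is defined in~$E$. If $B\subseteq\chi(Y)$, then $\N_B\theta$ has the same value as~$\theta$ in each of $Y$ and~$Y'$, and the induction hypothesis applies. Otherwise it is undefined in both.

\emph{Case $\M_a\theta$.} We have $a\in\chi(E)$. If $a\notin\chi(Y)$, the formula is undefined in both facets. If the triple is $(X,X,X^i)$ and $a\ne\chi(r)$, each of $X,X^i$ is $\{a\}$-adjacent only to itself, and we argue as in the previous case. Otherwise the $a$-vertices form a triple $(s,x,x')\in Z$. It suffices to show that $\theta$ takes the same set of values on the facets containing~$x$ as on those containing~$x'$.

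Full facets contain $x$ and~$x'$ only when $s=r$. They are then $X$ and~$X^i$, which agree on~$\theta$ by the induction hypothesis. So consider the edges.

Suppose first that $\theta$ is defined in no edge of~$S$ at~$s$. Then $s=r$, because $\M_a\theta$ is defined at~$s$ and all facets containing any other vertex of~$S$ are edges of~$S$. Since $S$ contains the chosen edges, $\theta$ is undefined in all edges of~$G$ at~$r$. The same is true at the root of~$G^i$, since exchanging the two capped graphs is a color-preserving automorphism of the complex and definability ignores valuations. Thus $\theta$ is undefined in all edges at~$x$ and at~$x'$.

Suppose now that $\theta$ is defined in an edge $F=\{s,t\}$ of~$S$, and consider an edge $\{x,y\}$ of~$G$. If $y$ is on the level of~$t$, choose a neighbor~$y'$ of~$x'$ by Forth. Otherwise the levels of $y$ and~$t$ differ by~$2$, so $\chi(F)\cap\chi(\{x,y\})=\{a\}$. In this case use Atoms to choose any neighbor~$y'$ of~$x'$ on the level of~$y$. Either way $(F,\{x,y\},\{x',y'\})$ is matched, and $\theta$ has the same value in $\{x,y\}$ and $\{x',y'\}$ by the induction hypothesis. The converse direction uses Back.
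\end{proof}

\begin{theorem}
\label{thm:tower}
Let $|A|\ge3$. For every $n\ge1$ there is a formula $\psi_n\in\LKloc$ of length~$O(n)$ and modal depth $n+O(1)$ with the following property. If $\phi\in\LD$ satisfies
\[
\C,X\Vvdash\phi\iff\C,X\Vdash\psi_n
\]
for all finite models~$\C$ and all full facets~$X$, then $\phi$ has at least $\tow(n)$ distinct subformulas.
\end{theorem}
\begin{proof}
Start from Lemma~\ref{lem:base} and apply item~3 of Lemma~\ref{lem:step} $n$~times. This gives a hard family of size~$m_n$, where $m_0=4$ and $m_{k+1}=\binom{m_k}{\lfloor m_k/2\rfloor}$. We have $m_k\ge2\tow(k)$ for all~$k$. Indeed, the first three values are $4,6,20$, and for $k\ge2$ and $t=\tow(k)\ge4$ we get $m_{k+1}\ge\binom{2t}t\ge2^{t+1}$.

Let $\tau$ be the test of this family. Obtain $\psi_n$ from~$\tau^+$ by replacing each global atom~$c$ with its two-valued equivalent $\M_c(p_c\lor\neg p_c)$. Each amplification adds a constant to the length and~$1$ to the depth of the test, so $\psi_n$ has the stated length and depth. In the model of Lemma~\ref{lem:count}, the formula~$\phi$ is true in~$X$ and in no~$X^i$. By item~2 of that lemma, it has at least $m_n$ distinct subformulas.
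\end{proof}

Such a~$\phi$ exists, namely~$\psi_n^\flat$. Thus the height of the tower in Theorem~\ref{thm:inverse} is optimal up to an additive constant in the following sense: for the formulas~$\psi_n$, whose depth~$d$ is $n+O(1)$ and whose length is $O(d)$, the shortest translation has length between $\exp_{d-O(1)}(1)$ and $\exp_{d+1}(O(d))$.

\begin{remark}
Allowing several formulas, as in~\eqref{eq:cases}, does not help. If the values of $\phi_1,\dots,\phi_k$ in a full facet determine the two-valued truth of~$\psi_n$ there, then by Lemma~\ref{lem:count} these formulas together have at least $\tow(n)$ distinct subformulas.
\end{remark}

\section{The cost of translating from three to two values}
\label{sec:quadratic}

The translation~$\phi^\sharp$ repeats a definability condition at every negation. We show that the resulting quadratic growth is necessary. Fix $p\in P_{a_0}$ and put
\[
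\phi_0:=p,\qquad\phi_{k+1}:=\M_{a_{k+1}}\neg\phi_k,\qquad\Delta_k:=k(k+1)/2.
\]
Let $H$ be the layered graph with vertices $t_k,f_k,u_k$ on each level $k\ge0$, except that $u_0$ is omitted. The lower neighbors of its vertices are
\[
t_{k+1}:\ t_k,f_k,u_k;\qquad\qquad f_{k+1}:\ t_k,u_k;\qquad\qquad u_{k+1}:\ u_k.
\]
The valuation makes $p$ true at~$t_0$ and makes nothing else true. By induction, $\phi_k$ has the value true at~$t_k$, false at~$f_k$, and undefined at~$u_k$. Here we use that $\phi_k$ is undefined in the edges between levels $k+1$ and $k+2$, where $a_k$ is dead.

In the next lemma, formulas are evaluated in~$H$ with two values. A formula \emph{separates} two vertices if it holds at exactly one of them.

\begin{lemma}
\label{lem:measure}
Let $k\ge1$, and let $\theta=\M_{a_k}\theta'$ contain only the modalities $\M_{a_0},\M_{a_1},\M_{a_2}$.
\begin{enumerate}
\item If $\theta$ is not constant on level~$k$, then $\mu(\theta)\ge k$.
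\item If $\theta$ separates $f_k$ from~$t_k$, then $\mu(\theta)\ge\Delta_k$.
\item If $\theta$ separates $f_k$ from both $t_k$ and~$u_k$, then $\mu(\theta)\ge\Delta_k+k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $\theta$ \emph{monotone} if its truth at~$u_k$ implies its truth at~$f_k$, and its truth at~$f_k$ implies its truth at~$t_k$. A monotone formula does not satisfy the hypothesis of item~3. The sets of lower neighbors of $u_k,f_k,t_k$ increase in this order, and every vertex has an upper neighbor. Hence $\theta$ is monotone if $\theta'$ is constant on the edges going up from level~$k$ and depends only on the lower endpoint on the edges going down.

We use induction on $\mu(\theta)$, for all~$k$ simultaneously. For $k=1$, items 1 and~2 are trivial. Item~3 holds because $\theta$ is monotone if $\theta'$ has no modalities.

Let $k\ge2$. The \emph{children} of~$\theta$ are the maximal occurrences in~$\theta'$ of subformulas that begin with a modality. Thus $\mu(\theta)$ is $1$ plus the sum of~$\mu$ over the children. The \emph{level} of a child is the unique $j\in\{k-1,k,k+1\}$ such that it begins with~$\M_{a_j}$. A child is \emph{active} if it is not constant on its level. By the induction hypothesis, an active child of level~$j$ has at least $j$~modalities. On an edge from level~$k$ to level $k\pm1$, all local atoms and all children of level $k\mp1$ fail. So the truth of~$\theta'$ there is determined by the direction of the edge and by which children hold at its two endpoints. In particular, $\theta$ is monotone unless some child of level $k$ or $k+1$ is active.

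Every vertex of level~$k$ has both lower and upper neighbors. Hence, if $\theta$ is not constant, some child is active, and $\mu(\theta)\ge1+(k-1)$. This is item~1.

Now let $\theta$ separate $f_k$ from~$t_k$. The neighbors of~$t_k$ are those of~$f_k$ together with $f_{k+1}$ and~$f_{k-1}$. One of the following three cases must apply. Otherwise $t_k$ and~$f_k$ would agree on the children, and each of the two additional neighbors would agree with a common neighbor on its level.

\emph{Case 1: a child of level $k+1$ separates $f_{k+1}$ from $t_{k+1}$.} Then $\mu(\theta)>\Delta_{k+1}>\Delta_k+k$, which gives items 2 and~3.

\emph{Case 2: a child of level $k-1$ separates $f_{k-1}$ from $t_{k-1}$, and a child of level $k-1$ separates $f_{k-1}$ from $u_{k-1}$.} Apply item~3 if these children coincide, and items 2 and~1 if they do not. Either way, the children of level $k-1$ have at least $\Delta_{k-1}+k-1=\Delta_k-1$ modalities in total. This gives item~2. Under the hypothesis of item~3, $\theta$ is not monotone. So there is also an active child of level $k$ or $k+1$, which contributes at least $k$ further modalities.

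\emph{Case 3: a child $\eta$ of level~$k$ separates $f_k$ from $t_k$.} Then $\mu(\eta)\ge\Delta_k$, which gives item~2. Assume the hypothesis of item~3. If another child is active, then $\mu(\theta)\ge1+\Delta_k+(k-1)$. If not, the truth of~$\theta$ at a vertex of level~$k$ is a function of the truth of~$\eta$ there. Then $\eta$ also separates $f_k$ from both $t_k$ and~$u_k$, and item~3 applies to~$\eta$.
\end{proof}

\begin{theorem}
\label{thm:quadratic}
Let $|A|\ge3$ and $n\ge1$. The formula $\phi_n\in\LKloc$ has length $2n+1$. If $\psi\in\LD$ satisfies
\[
\C,X\Vdash\psi\iff\C,X\Vvdash\phi_n
\]
for all pointed models, then $\mu(\psi)\ge n(n+1)/2$. Equality holds for $\psi=\phi_n^\sharp$.
\end{theorem}
\begin{proof}
In~$\psi$, replace $\N_\varnothing\theta$ with $\top$ or~$\bot$ according to its truth in~$H$. Replace $\N_B\theta$ for $|B|\ge2$ with $\theta\land\bigwedge B$, and $\M_b\theta$ for $b\notin\{a_0,a_1,a_2\}$ with~$\bot$. These replacements preserve two-valued truth in~$H$ and do not increase~$\mu$.

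The resulting formula holds in the edge $\{t_n,t_{n-1}\}$ and fails in $\{f_n,t_{n-1}\}$. These edges agree on all atoms and on all formulas beginning with $\M_{a_{n-1}}$ or~$\M_{a_{n+1}}$. So some subformula beginning with~$\M_{a_n}$ separates $f_n$ from~$t_n$, and Lemma~\ref{lem:measure} gives $\mu(\psi)\ge\Delta_n$.

Finally, $\mu(\phi_k^{\bowtie})=k$ and $\phi_{k+1}^\sharp=\M_{a_{k+1}}(\phi_k^{\bowtie}\land\neg\phi_k^\sharp)$ by Definition~\ref{def:sharp}. Hence $\mu(\phi_n^\sharp)=\Delta_n$.
\end{proof}

\begin{remark}
For formulas without~$\N_\varnothing$, both lower bounds need three agents. If $|A|=2$, every facet is a full edge or an isolated vertex. From a full edge only full edges can be reached, and in an isolated vertex such a formula is defined only if all its subformulas are. By induction, the two semantics therefore agree on such a formula wherever it is defined. So $\phi\mapsto\phi^{\bowtie}\land\phi$ and $\psi\mapsto\psi$ are translations of linear length.
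\end{remark}

\section{Discussion and conclusion}
\label{sec:discussion}

For the facet semantics and the languages with global atoms, the embedding of~\cite{DKR} extends to the following picture.
\begin{itemize}
\item There are translations in both directions that preserve domains and are mutually inverse on these domains.
\item The properties expressible as three-valued truth are exactly those defined by two-valued formulas that entail their own definability.
\item With at least three agents, the optimal worst-case cost is quadratic from three values to two, and a tower of exponentials of linear height from two values to three.
\end{itemize}

Global atoms are indispensable for the inverse. There are two full facets that agree on all three-valued formulas without global atoms, although only in one of them does $a$ consider it possible that $c$~is dead~\cite[Example~5]{DKR}, \cite[Prop.~3.3]{BDKR}. The two-valued semantics distinguishes them even without global atoms.

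The non-elementary gap is caused by the rule that a conjunction is undefined whenever one conjunct is. Suppose that we add McCarthy's sequential conjunction~$\&$~\cite{McCarthy}, where $\phi\mathbin{\&}\psi$ has the value of~$\psi$ if $\phi$ is true and the value of~$\phi$ otherwise. Recursively replacing $p_a$ with $a\mathbin{\&}p_a$ and $\N_B\psi$ with $(\bigwedge B)\mathbin{\&}\N_B\psi$ then gives an everywhere defined translation of linear length. By Corollary~\ref{cor:image} and Theorem~\ref{thm:tower}, the properties~$\psi_n$ of full facets can be expressed without this connective, but only at non-elementary cost.

Our description of the image is syntactic, up to equivalence. We leave open whether one can decide if a given two-valued formula is equivalent to some~$\phi^\sharp$. It would also be interesting to extend the inverse translation to common knowledge.

\begin{thebibliography}{99}

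\bibitem{AI} M.~Adler and N.~Immerman. An $n!$ lower bound on formula size. \emph{ACM Transactions on Computational Logic} 4(3):296--314, 2003.

\bibitem{BDKR} M.~B\'ilkov\'a, H.~van Ditmarsch, R.~Kuznets, and R.~Randrianomentsoa. Bisimulation for impure simplicial complexes. In \emph{Advances in Modal Logic} 15, 2024. arXiv:2406.16785.

\bibitem{DHZ} Y.~Ding, W.~H. Holliday, and C.~Zhang. When do introspection axioms matter for multi-agent epistemic reasoning? In \emph{TARK 2019}. arXiv:1907.09101.

\bibitem{DK} H.~van Ditmarsch and R.~Kuznets. Wanted dead or alive: Epistemic logic for impure simplicial complexes. arXiv:2103.03032.

\bibitem{DKR} H.~van Ditmarsch, R.~Kuznets, and R.~Randrianomentsoa. On two- and three-valued semantics for impure simplicial complexes. In \emph{GandALF 2023}, EPTCS 390, pages 50--66, 2023. arXiv:2310.00989.

\bibitem{FHIK} T.~French, W.~van der Hoek, P.~Iliev, and B.~Kooi. On the succinctness of some modal logics. \emph{Artificial Intelligence} 197:56--85, 2013.

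\bibitem{GLR21} \'E.~Goubault, J.~Ledent, and S.~Rajsbaum. A simplicial complex model for dynamic epistemic logic to study distributed task computability. \emph{Information and Computation} 278:104597, 2021.

\bibitem{GLR22} \'E.~Goubault, J.~Ledent, and S.~Rajsbaum. A simplicial model for $\mathbf{KB4}_n$: Epistemic logic with agents that may die. In \emph{STACS 2022}, LIPIcs 219, 2022.

\bibitem{HN} P.~Hell and J.~Ne\v{s}et\v{r}il. \emph{Graphs and Homomorphisms}. Oxford University Press, 2004.

\bibitem{HV} L.~Hella and M.~Vilander. Formula size games for modal logic and $\mu$-calculus. \emph{Journal of Logic and Computation} 29(8), 2019. arXiv:1912.08715.

\bibitem{McCarthy} J.~McCarthy. A basis for a mathematical theory of computation. In \emph{Computer Programming and Formal Systems}, pages 33--70. North-Holland, 1963.

\bibitem{Rand} R.~Randrianomentsoa. \emph{Epistemic Logic for Distributed Systems with Crash Failures}. Dissertation, TU Wien, 2025.

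\bibitem{RDK} R.~Randrianomentsoa, H.~van Ditmarsch, and R.~Kuznets. Impure simplicial complexes: Complete axiomatization. \emph{Logical Methods in Computer Science} 19(4):3:1--3:35, 2023.

\bibitem{Yang} Y.~Yang. Impure simplicial complex and term-modal logic with assignment operators. arXiv:2511.22391, 2025.

\end{thebibliography}
\end{document}
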